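\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{informal}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nm}[1]{\|#1\|_1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\reg}{\mathbf{regret}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ksim}{\mathcal{K}^\triangle}
\newcommand{\Track}{\texttt{CapTrack}}
\newcommand{\Survey}{\texttt{Survey}}

\title{Online Control in Nonlinear Population Dynamics}
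\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epidemics and competing species evolve nonlinearly, but the regret theory of online population control covers linear dynamics, comparator policies that mix, and perturbations of observed strength. We study what is possible without these assumptions.

For density-dependent systems, which include the SIRS model and epidemics on arbitrary contact networks, linearity and mixing can both be dropped. We obtain regret $O(\sqrt{T\log N})$ against any $N$ policies, even chaotic ones, under adversarial perturbations and nonconvex costs. For a subclass containing SIRS, the minimax regret is $\Theta(\min\{T,\sqrt{T\log N\log(1/\delta)}\})$, where $\delta$ is the lowest attainable prevalence.

The third assumption cannot be dropped. Answering a question of Golowich, Hazan, Lu, Rohatgi and Sun, we show that hiding the perturbation strength raises the regret on known \emph{linear} systems from $\tilde O(\sqrt T)$ to $T/\mathrm{polylog}(T)$. Sublinear regret nevertheless survives: a model-free polynomial-time controller attains it against smooth mixing policies on every smooth population system.
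\end{abstract}

\section{Introduction}

Consider a disease in a population of susceptible, infected and recovered individuals, where immunity wanes and an authority can scale transmission by a factor $u_t\in[0,1]$. The SIRS model for the three proportions is
\begin{equation}\label{eq:sirs}
I_{t+1}=(1-\theta)I_t+u_t\beta S_tI_t,\qquad R_{t+1}=(1-\xi)R_t+\theta I_t,\qquad S_t=1-I_t-R_t .
\end{equation}
The product $S_tI_t$ is responsible for outbreaks, herd immunity and recurrent waves. Similar terms describe crowding and competition in ecology \cite{caswell}. They make the dynamics unstable, and sometimes chaotic \cite{may,earn}.

Golowich, Hazan, Lu, Rohatgi and Sun \cite{ghlrs} proposed to treat such problems by online non-stochastic control. In each round an adversary replaces a fraction $\gamma_t$ of the population by newcomers of its choice, and selects a cost $c_t$. The controller is judged by its regret against a class $\Pi$ of policies,
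\begin{equation}\label{eq:regret}
\reg_\Pi=\E\sum_{t=1}^Tc_t(x_t,u_t)-\inf_{\pi\in\Pi}\sum_{t=1}^Tc_t(x_t^\pi,u_t^\pi),
\end{equation}
where $(x^\pi_t,u^\pi_t)_t$ is the trajectory of $\pi$ under the same perturbations. For linear dynamics on the simplex in $\R^d$, convex costs and observed $\gamma_t$, they prove regret $\tilde O(\tau^{7/2}\sqrt{dT})$ against linear policies with mixing time $\tau$. They also show that linear regret can be forced if mixing is not assumed. For the nonlinear models that motivate their work, including \eqref{eq:sirs}, their evidence is experimental.

The general results on nonlinear online control do not fill this gap. They ask that each comparator forget its initial state \cite{lin,li,nakamura}, or that the controller be able to move the state in every direction \cite{brown}. An epidemic need have neither property. Two copies run under one policy may stay out of phase forever. Moreover, the control is one-sided: when the comparator plays $u_t=1$, a controller whose outbreak lags behind has no input left with which to catch up.

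\paragraph{Density dependence in place of mixing.}
We use a different property: \emph{per-capita reproduction does not increase with the size of the population}. In \eqref{eq:sirs}, fewer infected and recovered individuals leave more susceptibles. Suppose the controller never permits more new cases than the comparator has. Its population then falls below the comparator's, after which it can reproduce at least as fast, so the ratio of the two stops falling. Imported cases and the surplus of susceptibles push this ratio up to one. Thus the controller can join \emph{any} trajectory at bounded total cost, however unstable that trajectory is.

\subsection{Our Results}

\paragraph{Optimal regret for nonlinear populations.}
We define \emph{density-dependent systems} (Definition~\ref{def:dd}). They allow any stage structure, any time-varying contact network, and competing strains or species. A \emph{self-limiting} subclass (Definition~\ref{def:sl}) contains \eqref{eq:sirs} and its age-structured versions. Let $\delta$ be a lower bound on the attainable size of each reproducing compartment, such as the one supplied by imported cases.

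\begin{informal}[Informal version of Theorems~\ref{thm:main} and~\ref{thm:lower}]
In every density-dependent system, for any $N$ policies and any bounded Lipschitz costs, there is a controller with regret $O(\sqrt{\delta^{-1}\log(1/\delta)\,T\log N})$. This is optimal up to the factor $\sqrt{\log(1/\delta)}$. Over self-limiting systems the minimax regret is
\[
\Theta\Big(\min\Big\{T,\sqrt{T\log N\log(1/\delta)}\Big\}\Big).
\]
\end{informal}

The policies are not assumed to be stable, continuous or Markovian. For the SIRS model of \cite{ghlrs}, with importation as small as $1/\mathrm{poly}(T)$, this gives a polynomial-time controller with regret $O(\sqrt T\log T)$ against all linear policies of precision $1/T$. Against the continuum of $\tau$-mixing linear policies, the mixing time enters only as an additive $O(\tau)$ (Corollary~\ref{cor:sirs}).

\paragraph{The perturbation strength must be observed.}
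Appendix B of \cite{ghlrs} leaves open whether the controller needs to see $\gamma_t$. It does.

\begin{informal}[Informal version of Theorem~\ref{thm:hidden}]
If $\gamma_t$ is hidden, every controller suffers regret $\Omega(T/\log^9T)$ on some known simplex linear system with convex costs, dimension $O(\log^2T)$ and mixing time $O(\log T)$.
\end{informal}

With $\gamma_t$ visible, the regret on the same instances is $\tilde O(\sqrt T)$. Withholding one scalar per round therefore rules out every bound of the form $\mathrm{poly}(d,\tau)\,T^{1-c}$ with $c>0$.

\paragraph{Control without structure or a model.}
Finally, we consider arbitrary smooth dynamics on the simplex, such as the replicator dynamics. A controller that sees only its own costs and a few randomly sampled individuals per round reaches average regret $\varepsilon$ against all smooth $\tau$-mixing policies, with horizon and running time $d^{\mathrm{poly}(\tau/\varepsilon)}$ (Theorem~\ref{thm:smooth}). The previous theorem shows that an exponent polynomial in $\tau/\varepsilon$ is necessary. Even when the dynamics are known, a polynomial-time controller cannot save more than a polylogarithmic factor over linear regret, under the randomized Exponential Time Hypothesis (Proposition~\ref{prop:eth}).

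\subsection{Related work}

\paragraph{Online non-stochastic control.}
The framework is due to Agarwal et al.\ \cite{agarwal}. Lu, Sun and Zhang \cite{lsz} extend \cite{ghlrs} to partial observations, keeping linearity, mixing and observed $\gamma_t$. For nonlinear systems, Nakamura, Ito and Ishii \cite{nakamura} obtain regret $O(\sqrt{T\log N})$ when every comparator is incrementally exponentially stable; see also \cite{lin,li}. Brown, Papadimitriou and Roughgarden \cite{brown} assume local controllability.

The outer layer of our main algorithm is known. Emek et al.\ \cite{emek} showed that if every comparator can be chased at bounded cost, then the problem reduces to experts with switching costs \cite{geulen}. Xu \cite{xu} develops this idea, as counterfactual tracking, into a sharp theory for linear systems with unconstrained inputs. Our contribution is to prove that nonlinear populations can be chased, with saturated one-sided inputs, and to determine the cost.

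\paragraph{Population models.}
Separating survival from reproduction is standard \cite{caswell,vdw}. Fixed caps, called limiters, are a known way to suppress chaos \cite{corron,hilker}. Our caps move with the reference trajectory. Following the smallest ratio between two trajectories is a device from the theory of monotone concave operators \cite{kras}, although our dynamics need not be monotone.

\paragraph{Other techniques.}
Theorem~\ref{thm:hidden} exploits the dual effect of control \cite{barshalom}. It uses a Gaussian modulated along a secret direction, in the spirit of \cite{dks,clwe}. Theorem~\ref{thm:smooth} combines sparsification by sampling \cite{lmm,dlp}, blocking \cite{adt}, and the Exp4 algorithm \cite{auer} run over decision trees (compare \cite{kozuno}).

\section{Definitions and setup}

\paragraph{Notation.}
$\Delta^d$ is the probability simplex in $\R^d$. Inequalities, minima, positive parts $(\cdot)_+$ and the product $\circ$ act entrywise. For a matrix, $\nm{\cdot}$ is the $\ell_1\to\ell_1$ operator norm. Controllers may be randomized, and the adversary is oblivious.

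\subsection{Dynamical systems}

The state $y_t\in\R^d_{\ge0}$ lists the sizes of $d$ compartments. In an epidemic we omit the susceptibles, whose numbers are determined by the rest, and a ``birth'' is a new infection. Given a control $u_t\in[0,1]^d$ and a perturbation $\gamma_t\in[0,1]$, $w_t\in\R^d_{\geq 0}$,
\begin{equation}\label{eq:dd}
y_{t+1}=(1-\gamma_t)\big[Ay_t+u_t\circ\big(F_t(y_t)y_t\big)\big]+\gamma_tw_t .
\end{equation}
The matrix $A\ge0$ describes survival and progression, and $F_t(y)\ge0$ describes reproduction. A state is \emph{reachable} at time $t$ if some control sequence leads to it from $y_1$ under the given perturbations. We fix sets $\cY_t\subseteq\{y\ge0:\nm y\le1\}$ that contain the reachable states and are closed downward: $0\le y\le y'\in\cY_t$ implies $y\in\cY_t$. Compartment $j$ is \emph{fertile} if column $j$ of some $F_t(y)$ is nonzero.

\begin{definition}[Density-dependent system]\label{def:dd}
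Let $\tau_0\in\mathbb N$, $\kappa\ge1$ and $\delta\in(0,1/2]$. System \eqref{eq:dd} is \emph{density-dependent} if, for all $t$ and $y,y'\in\cY_t$:
\begin{enumerate}[label=(D\arabic*)]
\item $\nm A\le1$ and $\nm{A^{\tau_0}}\le1/2$;
\item $F_t(y)\le e^{\kappa\nm{y-y'}}F_t(y')$, and $F_t(y)\ge F_t(y')$ whenever $y\le y'$;
\item every reachable state has mass at least $\delta$ in each fertile compartment.
\end{enumerate}
\end{definition}

Condition (D1) says that individuals eventually die or become susceptible again. It places no restriction on growth or instability through $F_t$.

\begin{definition}[Self-limiting system]\label{def:sl}
A density-dependent system is \emph{self-limiting} if its fertile compartments can be partitioned into \emph{species} so that, on each $\cY_t$:
\begin{enumerate}[label=(S\arabic*)]
\item $F_{t,ij}(y)\in[1/\kappa,\kappa]$ if $i,j$ belong to one species, and $F_{t,ij}(y)=0$ otherwise;
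\item for fertile $i$, $A_{ii}\ge1/\kappa$, and $A_{ij}=0$ for $j$ outside the species of $i$;
\item $F_{t,ij}(y)-F_{t,ij}(y')\ge(y'_i-y_i)/\kappa$ if $y\le y'$ and $i,j$ belong to one species.
\end{enumerate}
\end{definition}

\paragraph{Online protocol.}
The controller knows $A,\tau_0,\kappa,\delta$. In round $t$ it sees $y_t$ and $F_t$, plays $u_t$, and then sees $c_t$, $\gamma_t$ and $y_{t+1}$. From these it computes $\gamma_tw_t$. Costs take values in $[0,1]$, need not be convex, and satisfy
\[
|c_t(y,u)-c_t(y',u')|\le\nm{y-y'}+\|u-u'\|_\infty .
\]

\paragraph{Smooth systems and simplex LDSs.}
A map on a product of simplices is \emph{$L$-smooth}, for $L\ge1$, if it is $C^2$ and its first two derivatives along tangent directions have operator norm at most $L$, with all spaces normed by $\ell_1$. An \emph{$L$-smooth system} is given by $x_{t+1}=f_t(x_t,u_t)$, where $f_t:\Delta^d\times\Delta^m\to\Delta^d$ and the costs $c_t:\Delta^d\times\Delta^m\to[0,1]$ are arbitrary $L$-smooth maps and $d,m\ge2$. Perturbations are absorbed into $f_t$.

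The \emph{simplex linear dynamical system (LDS)} of \cite{ghlrs} is
\begin{equation}\label{eq:slds}
x_{t+1}=(1-\gamma_t)\big[(1-\nm{u_t})Ax_t+Bu_t\big]+\gamma_tw_t,
\end{equation}
with $A,B$ column-stochastic, $w_t\in\Delta^d$, $u_t\ge0$ and $\nm{u_t}\in[\underline\alpha,\overline\alpha]\subseteq[0,1]$. Writing $u=\underline\alpha v+\overline\alpha v'$ with $(v,v')\in\Delta^{2d}$ makes these dynamics $O(1)$-smooth. Replicator dynamics with bounded payoffs that are linear in the control are also $O(1)$-smooth, whatever the dimension.

\subsection{Comparator classes}

For density-dependent systems, $\Pi$ is any set of $N\ge2$ deterministic policies. A policy may depend on the time, on its own past and present states, and on past perturbations and costs.

For a smooth system and $\pi:\Delta^d\to\Delta^m$, let $\Phi_{s,t}$ map the state at time $s$ to the state at time $t$ under $\pi$. The class $\Pi_\tau$ of \emph{$\tau$-mixing} policies consists of the $L$-smooth $\pi$ with $\sum_{t=s}^T\mathrm{Lip}(\Phi_{s,t})\le\tau$ for every $s$.

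For a simplex LDS, $\Ksim_\tau$ is the class used in \cite{ghlrs}. It consists of the policies $x\mapsto\alpha Mx$, with $\alpha\in[\underline\alpha,\overline\alpha]$ and $M$ column-stochastic, for which the chain $(1-\alpha)A+\alpha BM$ is within $1/4$ in $\ell_1$ of a unique stationary law after $\tau$ steps from any start. Such a chain halves distances every $\tau$ steps, so $\Ksim_\tau\subseteq\Pi_{2\tau}$.

\section{Online Algorithms and Theoretical Guarantees}

\paragraph{Algorithm description.}
\Track{} (Algorithm~\ref{alg:track}) simulates every policy, follows one of them, and rarely changes its choice. Let $(y_t^*,u_t^*)$ be the simulated state and control of that policy, and write
\[
b_t=F_t(y_t)y_t,\qquad b^*_t=F_t(y^*_t)y^*_t,\qquad p_t=Ay_t+u_t\circ b_t,\qquad p^*_t=Ay^*_t+u^*_t\circ b^*_t .
\]
The control is chosen by one of two rules:
\begin{align}
\text{birth cap:}\quad&u_{t,i}=u^*_{t,i}\min\{1,b^*_{t,i}/b_{t,i}\},\label{eq:birthcap}\\
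\text{size cap:}\quad&u_{t,i}\in[0,1]\text{ minimizes }|p_{t,i}-p^*_{t,i}|.\label{eq:sizecap}
\end{align}
In both, $u_{t,i}=u^*_{t,i}$ if $b_{t,i}=0$.

\begin{algorithm}[h]
\caption{\Track}\label{alg:track}
\begin{algorithmic}[1]
\Require Policy class $\Pi$, step size $\eta$, rule \eqref{eq:birthcap} or \eqref{eq:sizecap}.
\State Let $q_1$ be uniform on $\Pi$ and draw $\pi_1\sim q_1$.
\For{$t=1,\dots,T$}
\State Play $u_t$ by the chosen rule, with $(y^*_t,u^*_t)=(y_t^{\pi_t},u_t^{\pi_t})$.
\State Observe $c_t,\gamma_t,y_{t+1}$. For each $\pi$, compute $\ell_t(\pi)=c_t(y^\pi_t,u^\pi_t)$ and $y^\pi_{t+1}$.
\State Set $q_{t+1}(\pi)\propto q_t(\pi)e^{-\eta\ell_t(\pi)}$.
\State With probability $e^{-\eta\ell_t(\pi_t)}$ keep $\pi_{t+1}=\pi_t$. Otherwise draw $\pi_{t+1}\sim q_{t+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Main guarantee and proof overview.}

\begin{theorem}\label{thm:main}
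There is an absolute constant $C$ such that, for every class $\Pi$ of $N$ policies, \Track{} with $\eta=\sqrt{\ln N/((1+\Lambda)T)}$ satisfies
\[
\reg_\Pi\le2\sqrt{(1+\Lambda)\,T\ln N}
\]
in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item the system is density-dependent, the birth cap is used, and $\Lambda=C\kappa\tau_0\delta^{-1}\ln(\kappa/\delta)$;
\item the system is self-limiting, the size cap is used, and $\Lambda=C\kappa^6d^2\tau_0(\tau_0+\ln(1/\delta))$.
\end{enumerate}
Each round takes $O(N)$ evaluations of policies, costs and $F_t$, and $O(Nd^2)$ arithmetic operations.
\end{theorem}

The number $\Lambda$ bounds the total deviation incurred in joining a new trajectory. In case (a), the relative shortfall from that trajectory contracts geometrically. In case (b) we do not bound the time needed to catch up, which can be long when prevalence is low. We show that each unit of tracking error multiplies the smallest ratio $y_{t,i}/y^*_{t,i}$ by a definite factor. Truncated at one, this ratio stays in $[\delta,1]$, so the total error is logarithmic. Appendix~\ref{app:main} has the proof.

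\paragraph{Lower bounds.}
The dependence on $\delta$ is unavoidable. In particular, (D3) cannot be removed, and neither can (S3) in case (b).

\begin{theorem}\label{thm:lower}
Let $T\ge3$, $N\ge2$ and $0<\delta\le1/6$. For every controller there are instances with $d=1$, $\kappa=4$, $\tau_0=3$ and $|\Pi|\le N$ of each of the following kinds:
\begin{enumerate}[label=(\alph*)]
\item density-dependent, with $\reg_\Pi=\Omega(\min\{T,\sqrt{\delta^{-1}T\ln N}\})$;
\item self-limiting (an SIS epidemic), with $\reg_\Pi=\Omega(\min\{T,\sqrt{T\ln N\ln(1/\delta)}\})$.
\end{enumerate}
\end{theorem}

\Track{} uses $\gamma_t$ to simulate the comparators, and the algorithm of \cite{ghlrs} uses it to recover $w_t$. Nothing can substitute for this observation, even in the linear model.

\begin{theorem}\label{thm:hidden}
For all sufficiently large $T$ there are $d=O(\log^2T)$, $\tau=O(\log T)$, column-stochastic $A,B$, and a control strength $\underline\alpha=\overline\alpha$ with the following property. Consider any randomized controller for \eqref{eq:slds} that knows these parameters, sees $x_t$ before acting and the whole function $c_t$ afterwards, but does not see $\gamma_t$ or $w_t$. There is a fixed sequence $(\gamma_t,w_t,c_t)_t$, with $c_t$ convex, $1$-smooth and $[0,1]$-valued, on which
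\[
\reg_{\Ksim_\tau}=\Omega(T/\log^9T).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}.

\paragraph{General smooth systems.}
Our second algorithm, \Survey, divides time into blocks of $n=\lfloor\sqrt{\ln T/(2\ln(dm))}\rfloor$ rounds. In each round it samples $n$ individuals from $x_t$, chooses $n$ elements of $[m]$, and plays their empirical distribution. Within a block its choices follow a decision tree, which it learns across blocks from the costs it pays. Appendix~\ref{app:smooth} gives the details and proves the next two results.

\begin{theorem}\label{thm:smooth}
\Survey{} takes only $d,m,T$ as input, observes only the sampled individuals and the numbers $c_t(x_t,u_t)$, and uses $\mathrm{poly}(d,m,T)$ arithmetic operations. On every $L$-smooth system, for all $T\ge2$ and all $\tau\ge1$,
\[
\reg_{\Pi_\tau}=O\Big(L^9\tau^3\,T\sqrt{\ln(dm)/\ln T}\Big).
\]
\end{theorem}

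\begin{proposition}\label{prop:eth}
Consider known, time-invariant smooth systems with $d=2$, $L=O(1)$ and a fixed linear cost. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time controller has $\reg_{\Pi_1}\le\mathrm{poly}(m)T^{1-c}$ for a constant $c>0$. Under the randomized Exponential Time Hypothesis, none has $\reg_{\Pi_1}=O(T(\ln m/\ln T)^c)$ for a constant $c>2$.
\end{proposition}

\section{Application to Disease Transmission}

\paragraph{The controlled SIRS model.}
The model simulated in \cite[Section 4]{ghlrs} applies \eqref{eq:sirs} to $x_t=(S_t,I_t,R_t)$ and then mixes in $w_t\in\Delta^3$ with weight $\gamma_t$. Its cost is a combination of $I_t^2$ and $S_t(1-u_t)$, which is Lipschitz but not convex. Its linear policies are $u=\ip kx$ with $k\in[0,1]^3$.

\begin{corollary}\label{cor:sirs}
Fix $\beta,\theta,\xi\in(0,1)$ and $S_1>0$. Let the costs be bounded and Lipschitz. Suppose that $I_1\ge\delta$, and that $\gamma_t\le1/2$ and $\gamma_tw_t(2)\ge\delta$ for all $t$. Then \Track{} has regret $O(\sqrt{T\log N\log(1/\delta)})$ against any $N$ policies.

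Run on the linear policies with $k\in\{0,1/T,\dots,1\}^3$, it takes $\mathrm{poly}(T)$ time and has regret $O(\sqrt{T\log T\log(1/\delta)})$ against all of them. For every $\tau$, its regret against all $\tau$-mixing linear policies is larger by at most $O(\tau)$.
\end{corollary}

\begin{proof}
Take $y=(I,R)$ and $A=\left(\begin{smallmatrix}1-\theta&0\\\theta&1-\xi\end{smallmatrix}\right)$. The only nonzero entry of $F$ is $F_{11}(y)=\beta(1-I-R)$. The expected lifetime under $A$ is at most $1/\theta+1/\xi$, so Markov's inequality gives (D1) with $\tau_0=\lceil2/\theta+2/\xi\rceil$. Along any trajectory,
\[
S_{t+1}\ge\tfrac12\min\{1-\beta,\xi\}(S_t+R_t),\qquad S_{t+1}+R_{t+1}\ge\tfrac12\min\{1-\beta,\theta\}.
\]
Hence $S_t\ge s_0$ for a constant $s_0>0$. On $\cY_t=\{y\ge0:I+R\le1-s_0\}$, conditions (D2) and (S1)--(S3) hold with constant $\kappa$, and (D3) holds by hypothesis. Rescale the costs and apply Theorem~\ref{thm:main}(b).

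For the last claim, let a $\tau$-mixing linear policy have flow $\Phi$ and states $x_t$. Let $x'_t$ be the states of the nearest grid policy. Then $\nm{x'_{s+1}-\Phi_{s,s+1}(x'_s)}=O(1/T)$, and
\[
x'_t-x_t=\sum_{s<t}\big[\Phi_{s+1,t}(x'_{s+1})-\Phi_{s+1,t}(\Phi_{s,s+1}(x'_s))\big].
\]
Thus $\sum_t\nm{x'_t-x_t}=O(\tau)$, and the total costs of the two policies differ by $O(\tau)$.
\end{proof}

\paragraph{Networks, stages and strains.}
Divide the population into groups without migration between them, each with its own latent, infectious and recovered stages of finite mean duration. The size $n_{t,g}$ of group $g$ depends only on the perturbations, and its susceptible mass is $S_g(y)=n_{t,g}-\sum_{j\in g}y_j$. New infections enter compartment $i$ of group $g$ at rates $F_{t,ij}(y)=W_{t,ij}S_g(y)$. Suppose that on all trajectories each $S_g$ is at least $s_0$ and each infectious compartment is at least $\delta$. Then Theorem~\ref{thm:main}(a) applies with $\kappa=1/s_0$, for any nonnegative time-varying contact matrices $W_t$. Part (b) applies when there are no latent stages and each strain has a uniformly positive contact matrix, as in age-structured SIRS models.

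\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Overview.}
The regret is at most
\[
\boxed{\text{regret of exponential weights}}+\boxed{\text{number of switches}}\times\boxed{\text{cost of joining a trajectory}}.
\]
The first two quantities are bounded by standard arguments. The work lies in the third.

\begin{lemma}[Tracking]\label{lem:track}
Let $(y^*_t,u^*_t)_{t\le T}$ be any trajectory of \eqref{eq:dd} from $y_1$, and let $y_s$ be any state reachable at time $s$. In either case of Theorem~\ref{thm:main}, applying the stated rule from time $s$ onward gives
\[
\sum_{t=s}^T\big(\nm{y_t-y^*_t}+\|u_t-u^*_t\|_\infty\big)\le\Lambda .
\]
\end{lemma}

\subsection{Preliminaries}

Define the excess $e_t=(y_t-y^*_t)_+$, the deficit $D_t=(y^*_t-y_t)_+$, and $z_t=\min\{y_t,y^*_t\}\in\cY_t$. Under the size cap, every $i$ with $b_{t,i}>0$ satisfies
\begin{equation}\label{eq:kkt}
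u_{t,i}>0\ \Rightarrow\ p_{t,i}\le p^*_{t,i},\qquad u_{t,i}<1\ \Rightarrow\ p_{t,i}\ge p^*_{t,i}.
\end{equation}
Hence, under either rule, each coordinate has $p_{t,i}\le p^*_{t,i}$ or $u_{t,i}b_{t,i}\le u^*_{t,i}b^*_{t,i}$. Since $y_{t+1}-y^*_{t+1}=(1-\gamma_t)(p_t-p^*_t)$, we get $e_{t+1}\le Ae_t$. By (D1),
\begin{equation}\label{eq:excess}
\nm{e_t}\le2^{-\lfloor(t-s)/\tau_0\rfloor},\qquad\sum_{t\ge s}\nm{e_t}\le2\tau_0 .
\end{equation}
With $\rho_t=\exp(-\kappa\nm{e_t})$, condition (D2) gives
\begin{equation}\label{eq:F}
F_t(y_t)\ge\rho_tF_t(z_t)\ge\rho_tF_t(y^*_t).
\end{equation}

\subsection{Tracking in density-dependent systems}

\begin{proof}[Proof of Lemma~\ref{lem:track}, case (a)]
The births are $v_t=u_t\circ b_t=u^*_t\circ\min\{b_t,b^*_t\}$ and $v^*_t=u^*_t\circ b^*_t$. Let $\epsilon_t\in[0,1]$ be the least number with $v_t\ge(1-\epsilon_t)v^*_t$. Put $a=\delta^2/(8\kappa)$ and $H=\tau_0\lceil\log_2(1/a)\rceil$, so that $\nm{A^H}\le a$. Define
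\[
M_k=\max_{s+kH\le t\le T}\max\{\epsilon_t,\tfrac12\nm{y_t-y^*_t}\},
\]
with an empty maximum equal to zero. Clearly $M_0\le1$. We claim that $M_{k+1}\le(1-\delta/2)M_k$.

Fix $t\ge s+(k+1)H$ and write $M=M_k$. Unrolling $H$ steps of \eqref{eq:dd} gives
\begin{equation}\label{eq:unroll}
y^*_t-y_t=P(y^*_{t-H}-y_{t-H})+\sum_{r=t-H}^{t-1}P_r(v^*_r-v_r),
\end{equation}
where $0\le P\le A^H$ and $P_r=A^{t-1-r}\prod_{l=r}^{t-1}(1-\gamma_l)$. The last sum lies between $0$ and $M\bar v$, where $\bar v=\sum_rP_rv^*_r$.

The vector $y^*_t-\bar v$ is reachable: follow the reference up to time $t-H$ and then play $u=0$. Therefore $\nm{\bar v}\le1$, and (D3) gives $\bar v_j\le y^*_{t,j}-\delta\le(1-\delta)y^*_{t,j}$ for fertile $j$. The first term of \eqref{eq:unroll} has norm at most $2aM$. It follows that
\[
\tfrac12\nm{y_t-y^*_t}\le(\tfrac12+a)M\le(1-\delta/2)M,\qquad\nm{e_t}\le2aM,
\]
and that $y_{t,j}\ge\big(1-(1-\delta)M-2aM/\delta\big)y^*_{t,j}$ for fertile $j$. Together with \eqref{eq:F}, this bounds $b_t$ below by a multiple of $b_t^*$ and yields
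\[
\epsilon_t\le(1-\delta+2a/\delta+2\kappa a)M\le(1-\delta/2)M .
\]
This proves the claim, and so $\sum_t\nm{y_t-y^*_t}\le4H/\delta$.

For the controls, (D3) gives $y^*_{t,j}\ge(1-\nm{e_t}/\delta)y_{t,j}$ for fertile $j$. By (D2),
\[
b^*_t\ge(1-\kappa\nm{y_t-y^*_t}-\nm{e_t}/\delta)\,b_t .
\]
Thus $\|u_t-u^*_t\|_\infty\le\kappa\nm{y_t-y^*_t}+\nm{e_t}/\delta$. Summing and using \eqref{eq:excess}, the total deviation is at most $10\kappa H/\delta$.
\end{proof}

\subsection{Tracking in self-limiting systems}

Fix a species $\cS$ and use the size cap. Define
\[
\lambda_t=\min_{i\in\cS}\frac{z_{t,i}}{y^*_{t,i}}\in[\delta,1],\qquad m_t=\sum_{i\in\cS}y^*_{t,i},\qquad\err_t=\max_{i\in\cS}\max\{D_{t,i},(u_{t,i}-u^*_{t,i})_+\}.
\]

\begin{lemma}[Error forces progress]\label{lem:progress}
For $s\le t\le T-2$,
\[
\lambda_{t+2}\ge\rho_t\rho_{t+1}\lambda_t\Big(1+\frac{\err_t}{4\kappa^4d}\Big).
\]
\end{lemma}

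\begin{proof}
We first record two facts that hold at every time, omitting the time index. By (S1) and (S2), for $i\in\cS$,
\begin{equation}\label{eq:pbounds}
y^*_i/\kappa\le p^*_i\le2\kappa m .
\end{equation}
Next, suppose that $z\ge\mu y^*$ on $\cS$ for some $\mu\ge0$, and call $G=\sum_{j\in\cS}(z_j-\mu y^*_j)$ the surplus. For $i,j\in\cS$ we have $F_{ij}(z)\ge F_{ij}(y^*)+D_i/\kappa$ by (S3), and $F_{ij}(z)\ge1/\kappa$ by (S1). Splitting $z_j=\mu y^*_j+(z_j-\mu y^*_j)$ and using (S2),
\[
(Az+F(z)z)_i\ge\mu p^*_i+(\mu mD_i+G)/\kappa .
\]
By \eqref{eq:kkt}, either $p_i\ge p^*_i$ or $u_i=1$. So, by \eqref{eq:F}, the vector $\tilde p=\min\{p,p^*\}$ satisfies
\begin{equation}\label{eq:key}
\tilde p_i\ge\min\Big\{p^*_i,\ \rho\big[\mu p^*_i+(\mu mD_i+G)/\kappa\big]\Big\}\qquad(i\in\cS).
\end{equation}

\emph{Step 1: error creates a surplus.} Work at time $t$ and put $\nu=\rho_t\lambda_t\le1$. By \eqref{eq:pbounds},
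\[
(1-\nu)p^*_i\ge(1-\lambda_t)y^*_i/\kappa\ge D_i/\kappa\ge\nu mD_i/\kappa .
\]
So \eqref{eq:key} with $\mu=\lambda_t$ gives $\tilde p_i\ge\nu p^*_i+\nu mD_i/\kappa$ for all $i\in\cS$. If moreover $u_i>u^*_i$, then \eqref{eq:kkt}, \eqref{eq:F} and (S1) give
\[
\tilde p_i=p_i=(Ay)_i+u^*_ib_i+(u_i-u^*_i)b_i\ge\nu p^*_i+\nu m(u_i-u^*_i)/\kappa .
\]
Sum over $\cS$ and use $\sum_{\cS}p^*_i\le2\kappa dm$ to get
\[
\sum_{i\in\cS}\tilde p_i\ge\nu'\sum_{i\in\cS}p^*_i,\qquad\nu'=\nu\Big(1+\frac{\err_t}{2\kappa^2d}\Big).
\]
In particular $\nu'\le1$. Now $z_{t+1}=(1-\gamma_t)\tilde p+\gamma_tw_t$ and $y^*_{t+1}=(1-\gamma_t)p^*+\gamma_tw_t$. Hence $z_{t+1}\ge\nu y^*_{t+1}$ on $\cS$, and $\sum_{\cS}z_{t+1,i}\ge\nu'm_{t+1}$.

\emph{Step 2: the surplus spreads.} Apply \eqref{eq:key} at time $t+1$ with $\mu=\nu$. By Step 1 and \eqref{eq:pbounds}, $G\ge(\nu'-\nu)m_{t+1}\ge(\nu'-\nu)p^*_{t+1,i}/(2\kappa)$. Therefore
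\[
\tilde p_{t+1,i}\ge\rho_{t+1}\Big(\nu+\frac{\nu'-\nu}{2\kappa^2}\Big)p^*_{t+1,i}\qquad(i\in\cS),
\]
since the factor on the right is at most one. For the same reason, adding the common perturbation preserves the inequality. This is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}, case (b)]
Take logarithms in Lemma~\ref{lem:progress} and sum over $t$. Using \eqref{eq:excess} and $\ln(1+x)\ge x/2$ on $[0,1]$, every species satisfies
\[
\sum_{t=s}^T\err_t\le\mathcal E:=2+8\kappa^4d\,\big(2\ln(1/\delta)+4\kappa\tau_0\big).
\]
Let $D^{\mathrm f}_t$ be the restriction of $D_t$ to the fertile compartments. In the other compartments $b_{t,i}=b^*_{t,i}=0$ and $u_{t,i}=u^*_{t,i}$. Thus both $\sum_t\nm{D^{\mathrm f}_t}$ and $\sum_t\|(u_t-u^*_t)_+\|_\infty$ are at most $d\mathcal E$, and $D_{t+1}\le AD_t+D^{\mathrm f}_{t+1}$. By (D1) and \eqref{eq:excess},
\[
\sum_t\nm{y_t-y^*_t}\le2\tau_0(2+d\mathcal E).
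\]
It remains to treat coordinates with $u_i<u^*_i$. There $p_i\ge p^*_i$ by \eqref{eq:kkt}, so
\[
(u^*_i-u_i)b_i\le(A(y-y^*))_i+u^*_i(b_i-b^*_i)\le(1+\kappa)\nm e+\kappa\nm{y-y^*}\,b_i .
\]
The second step writes $b-b^*=F(y^*)(y-y^*)+(F(y)-F(y^*))y$ and uses (S1) and (D2). Since $b_i\ge\delta/\kappa$,
\[
u^*_{t,i}-u_{t,i}\le\kappa\nm{y_t-y^*_t}+\min\{1,2\kappa^2\nm{e_t}/\delta\}.
\]
By \eqref{eq:excess}, the last term sums to $O(\tau_0\ln(\kappa/\delta))$. The total deviation is $O(\kappa\tau_0d\mathcal E)$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We follow \cite{geulen,emek}. First, $\pi_t\sim q_t$ for all $t$. Indeed, if this holds at time $t$ and $Z=\sum_\pi q_t(\pi)e^{-\eta\ell_t(\pi)}$, then
\[
\Pr(\pi_{t+1}=\pi)=q_t(\pi)e^{-\eta\ell_t(\pi)}+(1-Z)q_{t+1}(\pi)=q_{t+1}(\pi).
\]
The losses $\ell_t$ do not depend on the controller's actions. The usual bound for exponential weights therefore gives $\E\sum_t\ell_t(\pi_t)\le\min_\pi\sum_t\ell_t(\pi)+(\ln N)/\eta+\eta T$.

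Before the first redraw, the controller follows the trajectory of $\pi_1$ exactly. From any redraw to the next, or to the end, its cost exceeds the sum of the $\ell_t(\pi_t)$ by at most $\Lambda$, by Lemma~\ref{lem:track}. The expected number of redraws is at most $\eta T$. Hence $\reg_\Pi\le(\ln N)/\eta+\eta(1+\Lambda)T$, and the choice of $\eta$ finishes the proof.\qed

\section{Proof of Lower Bounds}\label{app:lower}

Both proofs divide time into episodes. The last round of an episode has $\gamma_t=1$ and resets the state. Rounds left over at the end have zero cost.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{lemma}\label{lem:episode}
Let $1\le n\le T/3$. Consider an episode of at most $3n$ rounds whose costs depend on a uniform sign $\zeta$. Suppose that two fixed control sequences both minimize the expected cost among all controllers, and that their costs differ by $\Omega(n)$ for each value of $\zeta$. Then some class of at most $N$ policies forces regret $\Omega(\min\{T,\sqrt{nT\ln N}\})$.
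\end{lemma}

\begin{proof}
The cost difference has mean zero, so it equals $\zeta\Gamma$ with $|\Gamma|=\Omega(n)$. Let $J=\lfloor T/(3n)\rfloor$ and $k=\min\{J,\lfloor\log_2N\rfloor\}$. Run $k$ groups of $\lfloor J/k\rfloor$ episodes with independent signs. Let $\Pi$ consist of the $2^k$ ways to assign one of the two sequences to each group.

In each group, the controller's expected cost is at least the expected average cost of the two sequences. The better sequence is below that average by $|\Gamma\sum\zeta|/2$, which has expectation $\Omega(n\sqrt{J/k})$ by Khintchine's inequality. The total is $\Omega(n\sqrt{Jk})$, and some fixed choice of signs attains it.
\end{proof}

\paragraph{Part (a).}
Let $n=\min\{\lfloor T/3\rfloor,\lfloor1/\delta\rfloor\}$. Take $A=F=1/2$ and $w_t=1$, with $\gamma_t=\delta$ except at resets. Number the rounds of an episode $0,\dots,2n$ and start from $y_0=1$. With $r=1-\delta$ and $k_s=(1-u_s)y_s/2\ge0$, we have
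\[
1-y_t=\sum_{s<t}r^{t-s}k_s .
\]
The cost is zero in round $0$, is $\frac12r^ny$ in rounds $1,\dots,n$, and is $\frac{1+\zeta}2(1-y)$ in rounds $n+1,\dots,2n$.

The total cost is affine in $(k_s)$. For $s>n$ the coefficient of $k_s$ is nonnegative. For $s\le n$, $k_s$ is independent of $\zeta$ and its coefficient has mean
\[
\tfrac12r^{n-s}\Big(\sum_{t=1}^nr^t-\sum_{t=s+1}^nr^t\Big)\ge0,
\]
with equality at $s=0$. So the two sequences with $u_0\in\{0,1\}$ and $u_t=1$ afterwards are both optimal. Their costs differ by $\frac14\sum_{t=n+1}^{2n}r^t=\Omega(n)$. Apply Lemma~\ref{lem:episode}.

\paragraph{Part (b).}
Let $n=\min\{\lfloor T/3\rfloor,\lfloor\ln(1/(2\delta))\rfloor\}$. Episodes have $3n$ rounds, start from $y=1/2$, and follow the SIS model
\[
y_{t+1}=y_t\,g(y_t,u_t),\qquad g(y,u)=\tfrac34+\tfrac u2(1-y)\in[\tfrac34,\tfrac54].
\]
The update is increasing in $y$ and $u$, and it fixes $1/2$ when $u=1$. States lie in $\cY_t=[0,1/2]$ and are at least $\frac12(3/4)^{3n}\ge\delta$. So the system is self-limiting with the stated parameters. The cost is zero for $2n$ rounds, and is $\frac12(1-u)+\frac14(1+\zeta y)$ in the last $n$ rounds.

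From any state, $u\equiv1$ is optimal in the last $n$ rounds for both signs. To see this, let $\bar y_t\ge y_t$ be the trajectory of $u\equiv1$ from the same state. Then
\[
\ln g(\bar y_t,1)-\ln g(y_t,u_t)\le-\tfrac25(\bar y_t-y_t)+\tfrac23(1-u_t).
\]
The left sides sum to the logarithm of the final ratio $\bar y/y$ before the reset, which is nonnegative. Hence $\frac14\sum(\bar y_t-y_t)\le\frac5{12}\sum(1-u_t)$, so intervening costs at least what it saves.

The state after $2n$ rounds is independent of $\zeta$. So the optimal expected cost is $n/4$, and every sequence ending in $n$ ones attains it. Take the two such sequences that are constantly $1$ and constantly $0$ in the first $2n$ rounds. In the last $n$ rounds the first has $y=1/2$, and the second has $y\le\frac12(\frac9{16})^n(\frac54)^{n-1}\le\frac9{32}$. Lemma~\ref{lem:episode} applies.\qed

\subsection{Proof of Theorem~\ref{thm:hidden}}

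In each episode the controller must predict a quantity correlated with a hidden $\gamma_t$. It can measure $\gamma_t$ only by writing a pattern into the population and seeing how much the pattern is diluted. Under Gaussian noise, exponentially many patterns measure equally well. We alter the noise so that one secret pattern is slightly better, and so that the alteration is invisible to any pattern not strongly correlated with the secret. A linear policy can write and read the secret pattern, but the controller cannot find it.

\paragraph{The system.}
Let $n=\lceil100\ln T\rceil$ and $\underline\alpha=\overline\alpha=\alpha=1/n$. There are $d=2n^2+n+1$ compartments:
\begin{itemize}
\item \emph{clocks} $o_1,\dots,o_n$;
\item \emph{cells} $(i,s,k)\in[n]\times\{\pm1\}\times[n]$, where $k$ is called the age;
\item a \emph{sink} $\star$.
\end{itemize}
The matrix $A$ sends $o_j$ to $o_{j+1}$ and $(i,s,k)$ to $(i,s,k+1)$. It sends $o_n$, the cells of age $n$, and $\star$ to $\star$. The matrix $B$ fixes the cells of age one and sends everything else to $\star$. Write $\mathbf e_c$ for the point mass on compartment $c$.

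There are $J=\lfloor T/(n+1)\rfloor$ episodes of $n+1$ rounds. Each starts at $\mathbf e_{o_1}$ and has $\gamma=0$ in rounds $1,\dots,n-1$. Let $\bar x=(1-\alpha)Ax_n+Bu_n$ be the state in round $n$ just before the perturbation. It has no mass on clocks, and its cells of age $k$ have total mass at most $h_k=\alpha(1-\alpha)^{k-1}\in[1/(en),1/n]$. Put $h=(\sum_kh_k^2)^{1/2}\in[1/(e\sqrt n),1/\sqrt n]$. The \emph{probe} $r$ is the cell part of $\bar x$ divided by $h$. It satisfies
\begin{equation}\label{eq:probe}
r\ge0,\qquad\sum_{i,s}r(i,s,k)\le h_k/h\ \text{ for all }k,\qquad\text{and hence}\quad\|r\|_2\le1 .
\end{equation}
For $\theta\in\{\pm1\}^n$, let $r^\theta$ have entries $r^\theta(i,\theta_i,n+1-i)=h_{n+1-i}/h$, and zeros elsewhere. Then $\|r^\theta\|_2=1$, and $\chi=\nm{r^\theta}\le\sqrt n$ does not depend on $\theta$.

\begin{lemma}\label{lem:corr}
For fixed $r$ satisfying \eqref{eq:probe} and uniform $\theta$, $\Pr(\ip{r^\theta}r>3/4)\le e^{-n/60}$.
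\end{lemma}

\begin{proof}
Let $\beta_i=h^2_{n+1-i}/h^2$, so that $\sum_i\beta_i=1$ and $\beta_i\le e^2/n$. The inner product is a sum of $n$ independent terms. By \eqref{eq:probe}, the $i$th lies in $[0,\beta_i]$ and has mean at most $\beta_i/2$. Hoeffding's inequality gives the bound $\exp(-n/(8e^2))$.
\end{proof}

\paragraph{Perturbations and costs.}
Each episode has a vector $\xi=(Z,Z',g)\in\R\times\R\times\R^{2n^2}$. Call $\xi$ \emph{valid} if $\|\xi\|_\infty\le\sqrt n$. Let $\sigma=1/(16n^2)$. For valid $\xi$, round $n$ has $\gamma=\frac12-\sigma Z\in[\frac14,\frac34]$. The cell part of $\gamma w$ is $\sigma h(\sqrt n\,\one+g)$, which is nonnegative and has mass at most $4\sigma n^2=\frac14$. The rest of $\gamma w$ is placed on the sink. The next state is determined by its cell part, which equals
\begin{equation}\label{eq:obs}
h\big(r/2+\sigma\sqrt n\,\one+\sigma X\big),\qquad X=Zr+g .
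\end{equation}
Let $Y=Z+Z'$ and $\omega^2=384n$, and define
\[
a(u)=\frac1{2\sigma}\Big(\frac{u(o_1)}{\alpha h}-\frac12-\sigma\sqrt n\,\chi\Big),\qquad\phi(v)=v^2+\frac{1-\cos\omega v}{\omega^2}.
\]
The only nonzero cost is $c_0n^{-7}\phi(a(u)-Y)$, in round $n+1$. The function $a$ is affine with slope $O(n^{7/2})$, and $|a|=O(n^{5/2})$ on the control set. Also $\phi(0)=\phi'(0)=0$ and $1\le\phi''\le3$. So for a small absolute constant $c_0$, the cost is convex, $1$-smooth and $[0,1]$-valued. We call $\phi(a-Y)$ the \emph{loss} of the episode.

Let $P_0$ be the standard Gaussian law of $\xi$. Under $P_0$, the variable
\[
W_\theta=\tfrac12\ip{r^\theta}g-\tfrac12Z-Z'
\]
is $\mathcal N(0,3/2)$. Define a probability law $P_\theta$ by
\[
\frac{dP_\theta}{dP_0}=\frac{1+\cos\omega W_\theta}{1+e^{-3\omega^2/4}} .
\]
The adversary draws $\theta$ uniformly, draws one $\xi\sim P_\theta$ independently for each episode, and replaces each invalid $\xi$ by $0$. All this happens before play begins.

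\begin{lemma}[The comparator]\label{lem:comp}
There is $K_\theta\in\Ksim_{2n}$ whose expected loss per episode is at most $\frac32+\frac1{2\omega^2}$.
\end{lemma}

\begin{proof}
Give $o_j$ \emph{phase} $j$, give $(i,s,k)$ phase $i+k$, and give the sink infinite phase. For a compartment of phase $j\le n$, let the corresponding column of $K_\theta$ be $\alpha\mathbf e_{(j,\theta_j,1)}$. For any other compartment $c$, let it be $\alpha(r^\theta_c\mathbf e_{o_1}+(1-r^\theta_c)\mathbf e_\star)$, where $r^\theta_\star=0$.

Each transition of the chain $(1-\alpha)A+BK_\theta$ either raises the phase by one or goes to the sink, which is absorbing. Finite phases are at most $2n$, so $K_\theta\in\Ksim_{2n}$.

By induction, in round $j\le n$ all mass has phase $j$ and the policy plays $\alpha\mathbf e_{(j,\theta_j,1)}$. So its probe is $r^\theta$. Since $r^\theta$ is supported on phase $n+1$, in the last round $u(o_1)$ is $\alpha$ times the inner product of $r^\theta$ with \eqref{eq:obs}. This gives $a(u)=\frac12\ip{r^\theta}X$, that is, $a(u)-Y=W_\theta$.

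Replacing $\xi$ by $0$ makes the loss zero. Writing $W=W_\theta$ and $\E_0$ for expectation under $P_0$, the expected loss is therefore at most
\[
\E_0[\phi(W)(1+\cos\omega W)]=\tfrac32+\E_0[W^2\cos\omega W]+\omega^{-2}\,\E_0\sin^2\omega W .
\]
The middle term is $(\frac32-\frac94\omega^2)e^{-3\omega^2/4}\le0$, and $\E_0\sin^2\omega W=\frac12(1-e^{-3\omega^2})\le\frac12$.
\end{proof}

\begin{lemma}[The controller]\label{lem:learner}
In every episode, every controller has expected loss at least $\frac32+\frac1{\omega^2}-e^{-\Omega(n)}$.
\end{lemma}

\begin{proof}
A controller induces a strategy in the following game. In each episode it picks $r$ satisfying \eqref{eq:probe}, sees $X$, picks $a$ in a fixed interval of radius $O(n^{5/2})$ about zero, and sees $Y$. All states and cost functions that it observes are determined by these data and its own controls. Extend the strategy by a fixed default on histories that valid vectors cannot produce. The game then makes sense for any law of $\xi$.

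Let $Q_0$ and $Q_\theta$ be the laws of the transcript, including the controller's randomness, when the $\xi$ are independent with law $P_0$ and $P_\theta$ respectively. Let $Q'_\theta$ be its law in the actual instance, where invalid vectors are replaced.

\emph{Loss under $Q_0$.} Given the past, $r$ and $X$, the variable $Y$ is Gaussian with variance $1+1/(1+\|r\|_2^2)\ge3/2$. A Gaussian $V$ of variance $v$ has $|\E\cos\omega V|\le e^{-\omega^2v/2}$. Hence
\[
\E_{Q_0}\phi(a-Y)\ge\tfrac32+\omega^{-2}(1-e^{-3\omega^2/4}).
\]
Let $\ell=\phi(a-Y)\mathbf 1\{|Y|\le2\sqrt n\}$. Then $0\le\ell=O(n^5)$, and $\ell$ is the actual loss under $Q'_\theta$. Since $Q_0(|Y|>2\sqrt n)\le2e^{-n}$, Cauchy--Schwarz gives
\begin{equation}\label{eq:null}
\E_{Q_0}\ell\ge\tfrac32+\omega^{-2}-e^{-\Omega(n)} .
\end{equation}

\emph{One episode reveals almost nothing.} Fix $\theta$ and a probe $r$ with $\ip{r^\theta}r\le3/4$. Substituting $g=X-Zr$ and $Z'=Y-Z$ gives
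\[
W_\theta=\tfrac12\ip{r^\theta}X-Y+\tfrac12\big(1-\ip{r^\theta}r\big)Z .
\]
Under $P_0$, given $(X,Y)$, the variable $Z$ is Gaussian with variance $1/(2+\|r\|_2^2)\ge1/3$. So $W_\theta$ is conditionally Gaussian with variance at least $1/192$, and $|\E_0[\cos\omega W_\theta\mid X,Y]|\le e^{-n}$. The likelihood ratio of $(X,Y)$ is
\[
\frac{1+\E_0[\cos\omega W_\theta\mid X,Y]}{1+e^{-3\omega^2/4}},
\]
which is within $2e^{-n}$ of one. Thus the laws of $(X,Y)$ under $P_0$ and $P_\theta$ are within $e^{-n}$ in total variation.

\emph{The whole transcript.} Couple the two games episode by episode. This gives
\[
\mathrm{TV}(Q_0,Q_\theta)\le Je^{-n}+Q_0\big(\text{some probe has }\ip{r^\theta}r>3/4\big).
\]
The law $Q_0$ does not depend on $\theta$. So by Lemma~\ref{lem:corr} the last term averages over $\theta$ to at most $Je^{-n/60}$. Since $dP_\theta/dP_0\le2$, a union bound also gives $\mathrm{TV}(Q_\theta,Q'_\theta)\le4J(2n^2+2)e^{-n/2}$. As $J\le e^{n/100}$, we conclude that the average of $\mathrm{TV}(Q_0,Q'_\theta)$ over $\theta$ is $O(e^{-n/150})$. Combine this with \eqref{eq:null} and $\ell=O(n^5)$.
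\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Take $\tau=2n$. By Lemmas~\ref{lem:comp} and~\ref{lem:learner}, for large $T$ the regret averaged over the adversary's draws is at least
\[
J\cdot c_0n^{-7}\cdot\frac1{4\omega^2}=\Omega(T/n^9).
\]
Some fixed outcome of those draws attains this bound.
\end{proof}

\section{Proofs for General Smooth Systems}\label{app:smooth}

\subsection{Proof of Theorem~\ref{thm:smooth}}

If $n=0$ the bound is trivial. So assume $n\ge1$, and note that $(dm)^{n^2}\le\sqrt T$.

\paragraph{The algorithm.}
An observation is an element of $[d]^n$, and an action is an element of $[m]^n$. A \emph{tree} assigns an action to each sequence of between $1$ and $n$ observations. The number $N$ of trees satisfies $\ln N\le2d^{n^2}n\ln m$. There are $K=m^{n^2}$ action sequences in a block, and $J=\lfloor T/n\rfloor$ blocks.

In each block \Survey{} draws a tree from exponential weights with step size $\eta=\sqrt{2\ln N/(JK)}$, and follows it. This produces a transcript $z$ of observations and actions, and an average cost $\bar c\in[0,1]$. Let $P(z)$ be the probability that the weights assign to the trees consistent with $z$. These trees receive estimated loss $\bar c/P(z)$, and all others receive zero.

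To implement this, store the cumulative estimate $\hat L(z)$ for each full transcript $z$. For partial transcripts $h$, observations $o$ and actions $a$, compute
\[
w(z)=e^{-\eta\hat L(z)},\qquad w(ho)=\sum_aw(hoa),\qquad w(h)=\prod_ow(ho).
\]
These are the total weights of the subtrees at the respective nodes. Playing $a$ with probability $w(hoa)/w(ho)$ therefore simulates the random tree, and the product of these probabilities along $z$ is $P(z)$. There are only $O(\sqrt T)$ nodes.

\paragraph{Regret against trees.}
Generate the samples of a block from independent uniform seeds. Condition on the past and on these seeds. The trees then fall into at most $K$ classes according to the transcript they would produce, and the trees consistent with $z$ form the class of the tree drawn. So the loss estimates are unbiased, and their second moment, averaged under the weights, has expectation at most $K$.

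As for Exp4 \cite{auer}, the exponential weights inequality now bounds the expected regret in average block costs by $(\ln N)/\eta+\eta JK/2$. The comparison is with any fixed tree, started in each block from the controller's state. In total cost, this regret is at most
\begin{equation}\label{eq:exp4}
n\sqrt{2JK\ln N}\le T^{3/4}\sqrt{2\ln T}.
\end{equation}

\paragraph{Approximation of mixing policies.}
Suppose $\|\nabla^2\psi\|\le M$ on a simplex, and $\hat p$ is the empirical law of $n$ independent draws $i_1,\dots,i_n$ from $p$. Then
\begin{equation}\label{eq:sample}
|\E\psi(\hat p)-\psi(p)|\le2M/n .
\end{equation}
Indeed, $p_k=\frac1n(\sum_{l\le k}\mathbf e_{i_l}+(n-k)p)$ is a martingale in the simplex from $p$ to $\hat p$, with steps of norm at most $2/n$. By Taylor's theorem, each step changes $\E\psi$ by at most $2M/n^2$.

Fix $\pi\in\Pi_\tau$ and a block with rounds $s,\dots,s'$. The maps $f^\pi_t(x)=f_t(x,\pi(x))$ and $c^\pi_t(x)=c_t(x,\pi(x))$ have first derivatives of norm at most $2L^2$ and second derivatives of norm at most $5L^3$. Let $V_t=\sum_{r=t}^{s'}c^\pi_r\circ\Phi_{t,r}$. Then $\|\nabla V_t\|\le2L^2\tau$. Differentiating $V_t=c_t^\pi+V_{t+1}\circ f_t^\pi$ twice and unrolling,
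\[
\nabla^2V_t=\sum_{r=t}^{s'}\big(\nabla^2c^\pi_r+\nabla V_{r+1}\cdot\nabla^2f^\pi_r\big)[\nabla\Phi_{t,r},\nabla\Phi_{t,r}],\qquad\text{so}\quad\|\nabla^2V_t\|\le15L^5\tau^3 .
\]
Put $Q_t(x,u)=c_t(x,u)+V_{t+1}(f_t(x,u))$. For fixed $x$, both $u\mapsto Q_t(x,u)$ and $x'\mapsto Q_t(x,\pi(x'))$ have second derivatives of norm $O(L^9\tau^3)$.

Build a random tree as follows. Independently at each node, let $\hat x$ be the empirical law of the latest observation, and draw the $n$ entries of the action independently from $\pi(\hat x)$. At state $x$, the control $\hat u$ of this tree satisfies, by two applications of \eqref{eq:sample},
\[
\E Q_t(x,\hat u)\le\E Q_t(x,\pi(\hat x))+O(L^9\tau^3/n)\le V_t(x)+O(L^9\tau^3/n).
\]
By telescoping, its expected cost over the block from any state $x$ is at most $V_s(x)+O(L^9\tau^3)$. Also $V_s(x)\le V_s(x^\pi_s)+4L^2\tau$, and $V_s(x^\pi_s)$ is the cost of $\pi$ in that block. Average \eqref{eq:exp4} over the random tree and sum over the blocks:
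\[
\reg_{\Pi_\tau}\le O(L^9\tau^3T/n)+T^{3/4}\sqrt{2\ln T}+n .
\]
The choice of $n$ gives the theorem.\qed

\subsection{Proof of Proposition~\ref{prop:eth}}

Take a $k$-partite graph on $m$ vertices, with $k\ge2$. Let $M$ be the all-ones matrix minus its adjacency matrix, and let $q(u)=u^\top Mu\in[0,1]$. By the Motzkin--Straus theorem \cite{ms}, $\min_{\Delta^m}q$ is the reciprocal of the clique number. So it is $1/k$ if there is a $k$-clique, and at least $1/(k-1)>1/k+1/k^2$ otherwise.

Set $x_{t+1}=(q(u_t),1-q(u_t))$ and $c_t(x,u)=x(1)$. Every constant policy lies in $\Pi_1$. Suppose there is a $k$-clique, $T\ge2$, and the regret is at most $T/(10k^2)$. By Markov's inequality, with probability at least $4/5$ some control has $q(u_t)<1/k+1/k^2$, which certifies that the clique exists.

Under the first regret bound, $T=\mathrm{poly}(m)$ suffices, so the clique problem is in $\mathsf{RP}$. Under the second, $T=m^{O(k^{2/c})}$ suffices, so $k$-clique is decided in randomized time $m^{o(k)}$. By the reduction of \cite{chen}, this contradicts the randomized Exponential Time Hypothesis.\qed

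\section{Discussion}

Theorem~\ref{thm:main} requires a separate control for each compartment that receives births, and its running time is linear in $N$. It is efficient for policy families with a fixed number of parameters, but not for all linear policies in high dimension. It also needs immunity to wane, through (D1), and it is vacuous when $\delta$ is exponentially small in $T$, as Theorem~\ref{thm:lower} shows it must be. Replicator dynamics are in general covered only by Theorem~\ref{thm:smooth}, which assumes smooth costs and mixing comparators.

Two questions remain open. The first is which sparse contact networks allow logarithmic dependence on $\delta$. The second is the exact power of $\tau/\varepsilon$ in the exponent, between Theorems~\ref{thm:hidden} and~\ref{thm:smooth}.

\end{document}
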